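# Equilibrium-Learning Without Monotonicity for Voltage Control on Linearized Radial Networks With Local Communications

Claude

*Autonomous unpublished manuscript*

*Abstract*— When the buses of a distribution network communicate only inside disjoint areas, voltage control becomes a game among the areas. Zhang, Shi, Zhu and Başar proved an $O(1/t)$ rate for the averaged iterates of a distributed algorithm for this game, under a monotonicity assumption. We show that this assumption fails whenever a line joins two areas, and we design a different algorithm that does not need it. For every linearized single-phase radial network, every partition into connected areas, and all continuous convex bus costs with interval limits, the generalized Nash equilibrium (GNE) is unique and the iterates converge to it linearly. The algorithm is synchronous and uses neighbor-to-neighbor messages inside the areas, together with three local voltage measurements per iteration. With exact measurements, its residual halves every $O(N^2\kappa^{2K})$ iterations, for $N$ buses, $K$ areas and network condition number $\kappa$. A variant with one measurement per iteration also converges linearly, with a much weaker rate guarantee. Examples show that the sensitivity of the GNE can be exponential in $K$, and that one cycle can destroy uniqueness.

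## I. INTRODUCTION

Distributed energy resources regulate the voltage of a feeder by adjusting their reactive power (VAR) injections. How they can be coordinated depends on the available communication links. Convergent feedback schemes are known when there are no links [4], [5], and when the links connect the whole feeder [6]. In both cases the analysis rests on an underlying convex optimization problem.

Zhang, Shi, Zhu and Başar [1] modeled the intermediate case, with several isolated communication areas, as a generalized Nash game. Their main result [1, Theorem 2] is an $O(1/t)$ gap bound for the averaged iterates of an ADMM-type method, assuming that a primal-dual mapping is monotone. They observed that this assumption can fail and asked for convergence under weaker ones. Their uniqueness result assumes strong monotonicity.

Later work retains conditions of this kind. For a related game with a central controller in each area, [2] characterizes uniqueness by a P-matrix condition and proves convergence under strong monotonicity. The multi-area controller of [3] uses strongly convex costs and messages between adjacent areas. General results for non-monotone variational inequalities (VIs) assume, for instance, a Minty solution [7], an error bound [8], or a P-property [9]. Such a hypothesis must still be established for the game at hand.

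Working in the linearized radial model of [1], we make three contributions.

i) We prove that the GNE is unique for every partition into connected areas and all convex costs, with an explicit global error bound (Theorem 1).

ii) We give a synchronous distributed algorithm with an explicit step-size whose last iterate converges linearly, with no monotonicity, strong convexity or differentiability assumption (Theorem 2). It uses two additional, vanishing test injections per iteration. These can be dropped at the price of widely separated step-sizes (Theorem 3). The iteration of [1] has to be changed, since it can be unstable on two buses (Proposition 1).

iii) We show that the constant in the error bound must be exponential in the number of areas in the worst case, and that radiality cannot be dropped (Theorem 4).

Several tools are borrowed. Our residual is a version of Robinson's normal map [10], and our error constant is of the type studied by Chen and Xiang [11]. Descent on a merit function is classical for complementarity problems [9]. The minmod function comes from numerical conservation laws [12], inverter probing has been used for network identification [13], and Theorem 3 adapts the graded gains of Fisher and Fuller [14]. Products of M-matrices, including matrices with tree-like graphs, are studied in [15], and we claim no priority for the qualitative nonsingularity statement in Lemma 2. The main technical step is the quantitative estimate in that lemma, which is uniform over all costs and saturation patterns.

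## II. MODELING AND PROBLEM FORMULATION

This section recalls the model of [1]. Unmarked norms are Euclidean or spectral, $A[S]$ is the principal submatrix of $A$ on the index set $S$, and $e_j$ is a coordinate vector.

### A. Voltage control model

The network is a tree on the buses $\{0,1,\dots,N\}$, with reference bus 0. Each line has a positive weight, its inverse reactance. Let $B\succ0$ be the weighted Laplacian with row and column 0 deleted, and let $X:=B^{-1}$. In the linearized branch flow model, voltages $v$ and VAR injections $q$ satisfy
$$Bv=q+w. \tag{1}$$
The operating point $w$ is constant and unknown to the controllers. Bus $j$ has a target voltage $\mu_j$ and incurs the cost $\frac{\gamma}{2}(v_j-\mu_j)^2+C_j(q_j)$. The following assumption is in force throughout.

**Assumption 1.** *We have $\gamma>0$. Each $q_j$ is restricted to $\mathcal Q_j=[\underline q_j,\bar q_j]$ with $\underline q_j<\bar q_j$, and $C_j$ is convex and continuous on $\mathcal Q_j$.*

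Write $\mathcal Q:=\prod_j\mathcal Q_j$ and $W:=\min_j(\bar q_j-\underline q_j)$. Let $h_j$ equal $C_j/\gamma$ on $\mathcal Q_j$ and $+\infty$ elsewhere.

### B. Communication areas

The buses $1,\dots,N$ are partitioned into $K$ areas $\mathcal K_1,\dots,\mathcal K_K$, each inducing a connected subgraph. Messages travel only along *internal lines*, whose ends lie in the same area. A line joining two areas is a *tie line*. There are at most $K-1$ tie lines.

Let $\tilde B:=\mathrm{diag}\{B_{k,k}\}$ be the block diagonal part of $B$ for this partition. Fix constants $\lambda,\Lambda>0$ with $\lambda I\preceq B\preceq\Lambda I$, and put $\kappa:=\Lambda/\lambda$.

**Lemma 1.** *We have $\lambda I\preceq\tilde B\preceq\Lambda I$. Every component $T$ of the network with bus 0 removed satisfies*
$$|T|\le\kappa,\qquad \det\tilde B[T]\le\kappa^{K-1}\det B[T].$$

**Proof.** The blocks of $\tilde B$ are principal submatrices of $B$, which gives the first claim. Exactly one line joins $T$ to bus 0. If it has weight $b$ and ends at $i\in T$, then $\lambda|T|\le\mathbf 1^\top B[T]\mathbf 1=b\le B_{ii}\le\Lambda$.

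Finally, $\tilde B[T]-B[T]$ is a sum over tie lines of positive multiples of $e_ie_j^\top+e_je_i^\top$, so it has at most $K-1$ positive eigenvalues. Hence at most $K-1$ eigenvalues of $B[T]^{-1/2}\tilde B[T]B[T]^{-1/2}$ exceed 1, and none exceeds $\kappa$. ∎

## III. EQUILIBRIUM CHARACTERIZATION WITH LOCAL COMMUNICATIONS

In this section we express the GNE as the zero of a residual and bound the distance to it.

Area $k$ takes the outside voltages $v_{-k}$ as given and solves
$$\min_{v_k,q_k}\ \frac12\|v_k-\mu_k\|^2+\sum_{j\in\mathcal K_k}h_j(q_j)\quad\text{s.t.}\quad B_{k,k}v_k=q_k+w_k-B_{k,-k}v_{-k}.$$
A GNE is a pair $(v,q)$ that solves all $K$ problems simultaneously. Eliminating $v_k$ leaves a convex problem in $q_k$, whose smooth part has gradient $B_{k,k}^{-1}(v_k-\mu_k)$. Thus $(v,q)$ is a GNE if and only if some $\theta$ satisfies
$$Bv=q+w,\qquad v-\mu+\tilde B\theta=0,\qquad\theta_j\in\partial h_j(q_j)\quad\forall j. \tag{2}$$

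Set $\rho:=1/(\lambda\Lambda)$ and $Y:=\rho\tilde B$. Both $X$ and $Y$ are symmetric with spectrum in $[1/\Lambda,1/\lambda]$. Define the componentwise proximal map $p$ by
$$p_j(z_j):=\arg\min_x\ h_j(x)+\frac\rho2(x-z_j)^2.$$
The inclusions in (2) say that $q=p(z)$ for $z=q+\theta/\rho$. The GNEs therefore correspond to the zeros of
$$r(z):=X(p(z)+w)-\mu+Y(z-p(z)). \tag{3}$$

Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $[0,1]$. Each $p_j$ is nondecreasing and 1-Lipschitz. Hence for any $z,z'$ there is $D\in\mathcal D$ with
$$r(z)-r(z')=J_D(z-z'),\qquad J_D:=XD+Y(I-D). \tag{4}$$
Since $\|Dx\|^2+\|(I-D)x\|^2\le\|x\|^2$, we have
$$\|J_D\|\le\sqrt2/\lambda. \tag{5}$$

The difficulty is to bound $J_D^{-1}$. Let $\mathrm{diam}$ be the largest number of lines on a path that avoids bus 0. Define
$$\ell:=\min\{K,\ 1+\mathrm{diam}/2\}\ \text{ if }K<N,\qquad \ell:=1\ \text{ if }K=N.$$

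**Lemma 2.** *For every diagonal $\Psi\succeq0$ and every $f\in\mathbb R^N$, the system*
$$\tilde B\theta-u=f,\qquad\Psi\theta+Bu=0 \tag{6}$$
*has a unique solution, and $\|u\|\le N\kappa^{\ell-1}\|f\|$.*

**Proof.** The system decouples over the components $T$ of Lemma 1. Root one component at an arbitrary bus $o$. For a bus $j$ with parent $i$, put $b_j:=-B_{ij}$ and $\tilde b_j:=-\tilde B_{ij}$. Thus $\tilde b_j=b_j$ on an internal line and $\tilde b_j=0$ on a tie line. Let $n_j$ be the number of buses in the subtree of $j$ that lie in the area of $j$. All sums over $j$ below run over the children of $i$.

*Step 1: scalar elimination.* Eliminating from the leaves in $\tilde B[T]$ and in $B[T]$ gives the pivots
$$a_i=B_{ii}-\sum_j\frac{\tilde b_j^2}{a_j},\qquad c_i=B_{ii}-\sum_j\frac{b_j^2}{c_j}.$$
They are Schur complements in principal submatrices, so they lie in $[\lambda,\Lambda]$. Their products over $T$ are $\det\tilde B[T]$ and $\det B[T]$. Moreover $c_i\ge b_i$ for $i\ne o$, because inductively $c_i\ge B_{ii}-\sum_jb_j\ge b_i$.

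*Step 2: block elimination.* Put $x_j:=(\theta_j,u_j)^\top$ and $L_j:=\mathrm{diag}(\tilde b_j,b_j)$. The same elimination in (6) has the pivots
$$P_i=\begin{bmatrix}B_{ii}&-1\\ \Psi_{ii}&B_{ii}\end{bmatrix}-\sum_jL_jP_j^{-1}L_j=:\begin{bmatrix}\alpha_i&-m_i\\ \psi_i&\beta_i\end{bmatrix}.$$
With $\Delta_j:=\det P_j=\alpha_j\beta_j+m_j\psi_j$, and using $b_j\tilde b_j=\tilde b_j^2$, this reads
$$\begin{aligned}
\alpha_i&=B_{ii}-\sum_j\frac{\tilde b_j^2\beta_j}{\Delta_j},&\qquad \beta_i&=B_{ii}-\sum_j\frac{b_j^2\alpha_j}{\Delta_j},\\
m_i&=1+\sum_j\frac{\tilde b_j^2m_j}{\Delta_j},&\psi_i&=\Psi_{ii}+\sum_j\frac{\tilde b_j^2\psi_j}{\Delta_j}.
\end{aligned} \tag{7}$$
We claim that every bus satisfies
$$\psi_i\ge0,\quad 1\le m_i\le n_i,\quad\alpha_i\ge a_i,\quad\beta_i\ge c_i,\quad0\le\alpha_i-\beta_i\le a_i-c_i. \tag{8}$$
Suppose that (8) holds at the children of $i$. Then $\Delta_j\ge\alpha_j\beta_j\ge a_jc_j\ge b_j^2$. In particular $\beta_j/\Delta_j\le1/a_j$ and $\alpha_j/\Delta_j\le1/c_j$, and the first four claims follow from (7). The last claim follows by comparing, term by term,
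$$\alpha_i-\beta_i=\sum_{\text{internal}}\frac{b_j^2(\alpha_j-\beta_j)}{\Delta_j}+\sum_{\text{tie}}\frac{b_j^2\alpha_j}{\Delta_j},\qquad a_i-c_i=\sum_{\text{internal}}\frac{b_j^2(a_j-c_j)}{a_jc_j}+\sum_{\text{tie}}\frac{b_j^2}{c_j}.$$
This proves (8). All pivots are invertible, so (6) is uniquely solvable. It also follows from (8) that $1\le\alpha_j/\beta_j\le a_j/c_j$.

*Step 3: propagation along one line.* Take $f=e_o$, so that the solution vanishes outside $T$. Back substitution gives $P_ox_o=(1,0)^\top$, and $P_jx_j=L_jx_i$ for each child $j$ of $i$. Define
$$E_j:=\psi_j\theta_j^2+m_ju_j^2\ \ge\ u_j^2.$$
If $P_jx_j=(y_1,y_2)^\top$, expanding the squares shows that
$$\beta_j\psi_jy_1^2+\alpha_jm_jy_2^2=\Delta_j\left(\alpha_j\psi_j\theta_j^2+\beta_jm_ju_j^2\right)\ge\Delta_j\beta_jE_j. \tag{9}$$
At the root, (9) gives $E_o\le\psi_o/\Delta_o\le1$. On an internal line, $(y_1,y_2)=b_j(\theta_i,u_i)$, so (9) and (7) give
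$$E_j\le\frac{\alpha_j}{\beta_j}\cdot\frac{b_j^2}{\Delta_j}\left(\psi_j\theta_i^2+m_ju_i^2\right)\le\frac{a_j}{c_j}E_i.$$
On a tie line, $(y_1,y_2)=(0,b_ju_i)$, so
$$E_j\le\frac{\alpha_jb_j^2}{\beta_j\Delta_j}m_ju_i^2\le\frac{b_j^2}{\beta_j^2}m_ju_i^2\le n_jE_i.$$

*Step 4: products along a path.* Thus $u_j^2$ is at most the product of these factors along the path from $o$ to $j$. Each factor is at most $\kappa$, by Step 1 and Lemma 1, so the product is at most $\kappa^{\mathrm{diam}}$. Alternatively, the tie lines contribute at most $\kappa^{K-1}$, and the internal lines at most $\prod_{i\in T}a_i/c_i\le\kappa^{K-1}$. If $K=N$, every line of $T$ is a tie line and every factor is 1.

In all cases $|u_j|\le\kappa^{\ell-1}$. As $o$ and $j$ are arbitrary, this bounds every entry of the matrix of the map $f\mapsto u$, and the norm bound follows. ∎

**Theorem 1.** *[Uniqueness and error bound] Every $J_D$ with $D\in\mathcal D$ is invertible, and*
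$$\chi:=\frac1\lambda\max_{D\in\mathcal D}\|J_D^{-1}\|\quad\text{satisfies}\quad1\le\chi\le3N\kappa^{\ell}\le3N\kappa^K. \tag{10}$$
*The residual $r$ has exactly one zero $z^*$, and the game has exactly one GNE $(v^*,q^*)$. For every $z$,*
$$\|p(z)-q^*\|\le\|z-z^*\|\le\lambda\chi\|r(z)\|. \tag{11}$$

**Proof.** Suppose first that all entries of $D$ are below 1, and let $f=J_Dz$. Then $\theta:=\rho(I-D)z$ and $u:=-XDz$ solve (6) with $\Psi=\rho^{-1}D(I-D)^{-1}$. Since $z=-Bu+Y^{-1}(f+u)$, Lemma 2 gives
$$\|z\|\le\Lambda(\|f\|+2\|u\|)\le3N\kappa^{\ell-1}\Lambda\|J_Dz\|.$$
By continuity this holds for all $D\in\mathcal D$, which proves invertibility and the upper bound in (10). The choice $D=I$ gives the lower bound.

By (4), $\|z-z'\|\le\lambda\chi\|r(z)-r(z')\|$ for all $z,z'$. So the continuous map $r$ is injective and has closed range. Its range is also open, by invariance of domain. Hence $r$ is a bijection of $\mathbb R^N$, and the remaining claims follow. ∎

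The constant $\chi$ does not depend on the costs, the VAR limits, $\gamma$, $\mu$ or $w$.

## IV. DISTRIBUTED EQUILIBRIUM-LEARNING WITHOUT MONOTONICITY

We first explain why a new iteration is needed, and then present and analyze it.

### A. Obstacles in primal-dual space

For differentiable costs, [1, Assumption 2] requires
$$F(v,q,\theta):=\big(\gamma(v-\mu)+\tilde B\theta,\ \ \nabla C(q)-\theta,\ \ -\rho_0\tilde B(v-X(q+w))\big)$$
to be monotone on $\Omega:=\mathbb R^N\times\mathcal Q\times\mathbb R^N$. Here $\rho_0>0$ is the penalty parameter of [1]. The convergence theorem there also requires a proximal parameter $\beta_0\ge\rho_0\|\tilde B\|^2$. For $\gamma=1$, with $\vartheta:=\theta/\rho_0$ and the measured voltage $\check v:=X(q+w)$, the iteration [1, (13)] is
$$\begin{aligned}
0&=v^+-\mu+\beta_0(v^+-v)+\rho_0\tilde B\big(\tilde B(v-\check v)+\vartheta\big),\\
q^+&=p^0\big(q+\vartheta+\tilde B(v^+-\check v)\big),\\
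\vartheta^+&=\vartheta+\tilde B(v^+-\check v^+),
\end{aligned} \tag{12}$$
where $p^0$ is the map $p$ with $\rho_0$ in place of $\rho$.

**Proposition 1.** *i) If there is a tie line, then $F$ is not monotone, or even pseudo-monotone, for any $\rho_0>0$.*

*ii) There is an instance with $N=K=2$ whose GNE is an unstable fixed point of (12) for all $\rho_0>0$ and $\beta_0\ge\rho_0\|\tilde B\|^2$.*

**Proof.** i) The GNE and its multiplier give a solution $\omega^*$ of $\mathrm{VI}(\Omega,F)$. Pseudo-monotonicity would imply $(\omega-\omega^*)^\top F(\omega)\ge0$ on $\Omega$. The left side is affine in the free variable $\theta$, with coefficient
$$(1-\rho_0)\tilde B(v-v^*)+(\rho_0\tilde BX-I)(q-q^*).$$
This coefficient must vanish on $\mathbb R^N\times\mathcal Q$, which forces $\rho_0=1$ and $\tilde B=B$.

ii) Take the path 0–1–2 with unit weights, $\gamma=1$ and $w=B\mu$. Let $C_1(x)=x$ on $[0,1]$ and $C_2=0$ on $[-1,1]$. The GNE is $v=\mu$, $q=0$, with $\theta=0$. Near it, (12) is affine and gives $q_1^+=0$. When $q_1=0$ we have $\check v_2-\mu_2=2q_2$, so $(v_2-\mu_2,q_2,\vartheta_2)$ obeys a closed linear recursion. Its eigenvalues are the roots $\zeta$ of
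$$\det\begin{bmatrix}(1+\beta_0)\zeta-\beta_0+\rho_0&-2\rho_0&\rho_0\\-\zeta&\zeta+1&-1\\-\zeta&2\zeta&\zeta-1\end{bmatrix}.$$
This cubic has leading coefficient $1+\beta_0$. At $\zeta=-1$ it equals $2+4\beta_0-6\rho_0$, which is positive because $\beta_0\ge4\rho_0$. It therefore has a root below $-1$. ∎

### B. Algorithm design

We decrease $\|r\|^2$ directly. By (4), the role of its gradient is played by
$$J_D^\top r=DXr+(I-D)Yr,$$
where $D$ depends on the step about to be taken. Neighbors inside an area can compute $Yr$. The vector $Xr$ can be measured, since it is the voltage response to the injection $r$. To handle the unknown $D$, a bus moves only when its entries of these two vectors agree in sign.

Let $\mathrm{mm}(a,b)$ be the median of $a$, $b$ and $0$, applied componentwise to vectors. This minmod function returns the point of the interval between $a$ and $b$ that is nearest to zero.

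Fix a probing gain $s>0$. Bus $j$ stores the scalar $z_j$, and iteration $t$ consists of three synchronous steps.

1. Inject $q^{(t)}=p(z^{(t)})$, measure the voltage $\check v^{(t)}$, and form
$$r^{(t)}=\check v^{(t)}-\mu+Y(z^{(t)}-q^{(t)}). \tag{13a}$$
2. Inject $q'=\mathbb P_{\mathcal Q}[q^{(t)}+sr^{(t)}]$ and then $q''=q'-sr^{(t)}$, where $\mathbb P_{\mathcal Q}$ is the projection onto $\mathcal Q$. From the measured voltages $\check v'$ and $\check v''$, form
$$g^{(t)}=(\check v'-\check v'')/s. \tag{13b}$$
3. Update
$$z^{(t+1)}=z^{(t)}-\frac{\lambda^2}{2}\,\mathrm{mm}\big(g^{(t)},Yr^{(t)}\big). \tag{13c}$$

Bus $j$ measures only its own voltage. In each iteration it sends the two numbers $z_j-q_j$ and $r_j$ to its neighbors in the same area. Besides its own cost, limits, target and incident line weights, it needs only the constants $\lambda$, $\Lambda$ and $s$. The areas interact solely through the physical voltages.

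### C. Convergence analysis

Two properties of the minmod function drive the proof.

**Lemma 3.** *Let $a,b\in\mathbb R^N$ and $d=\mathrm{mm}(a,b)$. Then*

*i) $d^\top(Da+(I-D)b)\ge\|d\|^2$ for every $D\in\mathcal D$;*

*ii) $d=D'a+(I-D')b$ for some $D'\in\mathcal D$.*

**Proof.** The number $d_j$ is the projection of 0 onto the interval between $a_j$ and $b_j$. It belongs to that interval, and $d_j(x-d_j)\ge0$ for every $x$ in the interval. ∎

We can now state the main result.

**Theorem 2.** *[Linear convergence] Consider any radial network (1), any partition into connected areas, and any costs satisfying Assumption 1. Run (13) with exact measurements from any $z^{(0)}$, with $s\|r(z^{(0)})\|\le W$. Then all injections lie in $\mathcal Q$, and for all $t\ge0$,*
$$\|r^{(t+1)}\|^2\le\Big(1-\frac1{2\chi^2}\Big)\|r^{(t)}\|^2, \tag{14}$$
$$\lambda\|\check v^{(t)}-v^*\|\le\|q^{(t)}-q^*\|\le\lambda\chi\Big(1-\frac1{2\chi^2}\Big)^{t/2}\|r^{(0)}\|, \tag{15}$$
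*where $\chi\le3N\kappa^\ell\le3N\kappa^K$. The test injections are within $s\|r^{(t)}\|$ of $q^{(t)}$, so they also converge linearly to $q^*$.*

**Proof.** By (1), $r^{(t)}=r(z^{(t)})$ and $g^{(t)}=Xr^{(t)}$. Write $r=r^{(t)}$ and $d=\mathrm{mm}(Xr,Yr)$. By (4), $r^{(t+1)}=r-\frac{\lambda^2}2J_Dd$ for some $D\in\mathcal D$. Lemma 3 i) and (5) give
$$\|r^{(t+1)}\|^2=\|r\|^2-\lambda^2d^\top J_D^\top r+\frac{\lambda^4}4\|J_Dd\|^2\le\|r\|^2-\frac{\lambda^2}2\|d\|^2. \tag{16}$$
By Lemma 3 ii), $d=J_{D'}^\top r$ for some $D'\in\mathcal D$. Theorem 1 then yields $\|d\|\ge\|r\|/(\lambda\chi)$, and (14) follows. Combining (14) with (11) and $\|X\|\le1/\lambda$ gives (15).

It remains to check the injections. The vectors $q^{(t)}$ and $q'$ lie in $\mathcal Q$ by construction. Since the residual norm has not increased up to iteration $t$, we have $s|r_j|\le W$. If $q_j^{(t)}+sr_j\in\mathcal Q_j$, then $q_j''=q_j^{(t)}$. If $q_j^{(t)}+sr_j>\bar q_j$, then $r_j>0$ and $q_j''=\bar q_j-sr_j\in\mathcal Q_j$. The remaining case is symmetric. Finally, $q_j'$ lies between $q_j^{(t)}$ and $q_j^{(t)}+sr_j$, so both $q_j'$ and $q_j''$ are within $s|r_j|$ of $q_j^{(t)}$. ∎

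Thus $\|q^{(t)}-q^*\|\le\epsilon$ once
$$t\ge4\chi^2\ln(\lambda\chi\|r^{(0)}\|/\epsilon).$$
This bound is polynomial in $N$, $\kappa$ and $\ln(1/\epsilon)$ when the number of areas or the diameter is bounded, and also when every bus is its own area. The algorithm does not need to know $\chi$.

The guarantee persists under small measurement errors.

**Corollary 1.** *Suppose that every measured voltage vector has an error of norm at most $\delta$, and that $s\|r(z^{(0)})\|+8\chi(s+\lambda)\delta\le W$. Then all injections lie in $\mathcal Q$, and*
$$\frac{\|q^{(t)}-q^*\|}{\lambda\chi}\le\|r(z^{(t)})\|\le\Big(1-\frac1{8\chi^2}\Big)^{t/2}\|r(z^{(0)})\|+7\chi\Big(1+\frac\lambda s\Big)\delta.$$

**Proof.** Let $r=r(z^{(t)})$ and $d=\mathrm{mm}(Xr,Yr)$, and let $\hat d$ be the direction actually computed. The errors in the two arguments of $\mathrm{mm}$ have norms summing to at most $\varepsilon:=2\delta/\lambda+2\delta/s$. The median is 1-Lipschitz in each argument, so $\|\hat d-d\|\le\varepsilon$ and $\|\hat d\|^2\ge\|d\|^2/2-\varepsilon^2$. Lemma 3 i) gives
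$$\hat d^\top J_D^\top r\ge\|\hat d\|^2-\varepsilon\|\hat d\|\ge\tfrac34\|\hat d\|^2-\varepsilon^2.$$
Expanding as in (16),
$$\|r(z^{(t+1)})\|^2\le\|r\|^2-\frac{\lambda^2}4\|\hat d\|^2+\lambda^2\varepsilon^2\le\Big(1-\frac1{8\chi^2}\Big)\|r\|^2+5\Big(1+\frac\lambda s\Big)^2\delta^2.$$
Summing the geometric series and using $\sqrt{40}<7$ proves the bound. The computed residual then has norm at most $\|r\|+\delta\le W/s$, so feasibility follows as before. ∎

### D. A variant without test injections

Linear convergence is also possible with exactly the information used in [1], namely one voltage measurement per iteration. Number the buses in any order, keep step (13a), and replace the other two steps by
$$z_n^{(t+1)}=z_n^{(t)}-\eta^n\,r_n^{(t)},\qquad n=1,\dots,N. \tag{17}$$

**Theorem 3.** *For every radial network and partition into connected areas there is $\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0]$ there are $A<\infty$ and $\xi\in(0,1)$ such that (17), with exact measurements, satisfies*
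$$\|q^{(t)}-q^*\|\le A\xi^t\|z^{(0)}-z^*\|$$
*for all $z^{(0)}$, $w$, $\mu$ and all costs satisfying Assumption 1.*

**Proof.** Let $S_n:=\{1,\dots,n\}$. We first show that $\det J_D[S_n]>0$ on $\mathcal D$. Refine the partition into the connected components of the sets $\mathcal K_k\cap S_n$ and the singletons outside $S_n$, and set the entries of $D$ outside $S_n$ to zero. The matrix (4) for the refined partition is block triangular, with $J_D[S_n]$ as a diagonal block. It is invertible by Theorem 1. So $\det J_D[S_n]$ never vanishes on the connected set $\mathcal D$, and it is positive at $D=0$.

By compactness, these determinants are bounded above and away from zero, and the matrices $J_D[S_n]^{-1}$ are bounded. As in Theorem 1, there is therefore a unique point $\pi_n(z)$ that agrees with $z$ outside $S_n$ and at which $r_1=\dots=r_n=0$. By (4), $\pi_n(z)$ is a Lipschitz function of $(z_{n+1},\dots,z_N)$. Note that $\pi_0(z)=z$ and $\pi_N(z)=z^*$. Here and below, Lipschitz and $O(\cdot)$ constants depend only on $B$, the partition, $\lambda$ and $\Lambda$.

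Put $y_n:=z_n-[\pi_n(z)]_n$. The vector $\pi_{n-1}(z)-\pi_n(z)$ is supported on $S_n$ and has $n$-th entry $y_n$. By (4), some $J_D[S_n]$ maps it to $r_n(\pi_{n-1}(z))e_n$. Cramer's rule gives
$$r_n(\pi_{n-1}(z))=\sigma_ny_n,\qquad\sigma_n=\frac{\det J_D[S_n]}{\det J_D[S_{n-1}]},$$
and hence $\|\pi_{n-1}(z)-\pi_n(z)\|=O(|y_n|)$. Telescoping gives $\|z-\pi_n(z)\|=O(\sum_{i\le n}|y_i|)$. Also, $y$ is a Lipschitz function of $z$ that vanishes at $z^*$. So for some constant $L\ge1$,
$$\frac1L\le\sigma_n\le L,\qquad|r_n(z)-\sigma_ny_n|\le L\sum_{i<n}|y_i|,\qquad\frac{\|y\|_1}L\le\|z-z^*\|\le L\|y\|_1. \tag{18}$$

For $\eta\le1$, one step of (17) changes $(z_{n+1},\dots,z_N)$, and hence $\pi_n(z)$, by $O(\eta^{n+1}\|y\|_1)$. After enlarging $L$, we obtain for $\eta\le1/L$
$$|y_n^+|\le\Big(1-\frac{\eta^n}L\Big)|y_n|+L\eta^n\sum_{i<n}|y_i|+L\eta^{n+1}\|y\|_1.$$
Let $\nu:=1/(8L^2)$, $\eta_0:=\nu^{N+1}$ and $V:=\sum_n(\nu/\eta)^n|y_n|$. For $\eta\le\eta_0$,
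$$V^+-V\le\sum_i\Big(-\frac{\nu^i}L+2L\nu^{i+1}+L\eta\Big)|y_i|\le-\frac1{2L}\sum_i\nu^i|y_i|\le-\frac{\eta^N}{2L}V.$$
Together with (18), this proves the claim with $\xi=1-\eta^N/(2L)$. ∎

This rate is far too slow for practical use. The theorem shows that probing is not what makes monotonicity dispensable.

## V. WORST-CASE EXAMPLES

This section shows that two features of the results, the exponential constant and the restriction to trees, come from the game itself.

**Theorem 4.** *i) For all integers $K\ge2$ and $n\ge1$ there is a radial network with $K$ areas and $\chi\ge2n^{K-1}$. If $\lambda$ and $\Lambda$ are the extreme eigenvalues of its matrix $B$, then $\kappa=O(n^4K^2)$. Hence $\chi\ge(\kappa/C)^{(K-1)/6}$ for $n\ge K$, with an absolute constant $C$.*

*ii) On this network there are linear costs with the following property. Let $0<\delta\le n^{1-K}/3$, and consider any deterministic algorithm, even a centralized one, that learns about $w$ only through voltage measurements. For some $w$ and some measurement errors of norm $\delta$,*
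$$\limsup_{t\to\infty}\|q^{(t)}-q^*\|\ge2n^{K-1}\delta.$$

*iii) There is a network with one cycle, two connected areas and linear costs that has a continuum of GNEs.*

**Proof.** Put $M:=2n+1$. Each area $k<K$ consists of a head $H_k$, a hub adjacent to it, and $M^2-1$ leaves adjacent to the hub. Area $K$ is the single head $H_K$. A tie line of weight $2n$ joins the hub of area $k$ to $H_{k+1}$, and $H_1$ is adjacent to bus 0. All other weights are 1.

Let $\gamma=1$. Heads have zero cost on $[-1,1]$. Every other bus has cost $Rx$ on $[0,1]$, with $R$ chosen below. For $|\tau|\le n^{1-K}/3$, take $w=B(\mu+\tau e_{H_K})$.

Define a vector $u$ with value $U_k:=-\tau(-n)^{K-k}$ at $H_k$, and value $-U_k/M$ at the hub and leaves of area $k$. We claim that
$$q=Bu,\qquad v=\mu+u+\tau e_{H_K},\qquad\theta=-\tilde B^{-1}(v-\mu)$$
satisfy (2). The two equations hold by construction, so only the inclusions need checking.

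The injection is zero at the leaves. At hub $k$ it is $-2U_k-2nU_{k+1}=0$. At the heads,
$$q_{H_1}=\Big(2+\frac1M\Big)U_1,\qquad q_{H_k}=\Big(M-\frac{2n^2-1}M\Big)U_k\ \ (1<k<K),\qquad q_{H_K}=\Big(2n-\frac{2n^2}M\Big)U_K.$$
All of these have magnitude at most $3|U_1|\le1$, so $q\in\mathcal Q$.

Next, $\theta_{H_K}=0$ because $U_K+\tau=0$. For $k<K$, let $\phi$ equal $M$ at $H_k$, 1 on the rest of area $k$, and 0 elsewhere. Then $\tilde B\phi$ is a nonzero multiple of $e_{H_k}$, while
$$\phi^\top\tilde B\theta=-\phi^\top u=-MU_k+M^2\,U_k/M=0.$$
So $\theta$ vanishes at every head, as (2) requires. At the other buses (2) requires only $\theta_j\le R$. Since $\theta$ is linear in $\tau$, one large $R$ works for all admissible $\tau$. This proves the claim, and the GNE satisfies $\|q^*\|\ge2n^{K-1}|\tau|$.

i) The residuals for the parameters $\tau$ and 0 differ by $\tau e_{H_K}$, and $q^*=0$ when $\tau=0$. Thus (11) gives $\lambda\chi\ge2n^{K-1}$. Moreover $\lambda\le1$, since $B_{jj}=1$ at a leaf.

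For the extreme eigenvalues, $\Lambda\le2\max_jB_{jj}=O(n^2)$. The entry $X_{jj}$ is the sum of the inverse weights on the path from 0 to $j$, so it is at most $2K$. Hence $1/\lambda\le\operatorname{tr}X\le2KN=O(n^2K^2)$.

ii) Take $\tau=\pm\delta$ and the constant measurement error $-\tau e_{H_K}$. In both cases an injection $q$ produces the reading $\mu+Xq$, so the algorithm generates the same iterates. The two equilibrium injections are at least $4n^{K-1}\delta$ apart, which gives the claim.

iii) Take $n=1$ and $K=3$, and merge $H_3$ into $H_1$. The resulting network has one cycle and two areas. Since $U_3=U_1$, the vector $u$ is still well defined. The characterization (2) does not use radiality. With $w=B\mu$ and $R$ large, the computations above show that $(v,q)=(\mu+u,Bu)$ satisfies (2) for every sufficiently small $\tau$. ∎

## VI. CONCLUSIONS AND FUTURE WORK

On linearized radial networks with connected areas and convex costs, the voltage control game of [1] has a unique equilibrium. It can be learned at a linear rate from local measurements and messages inside the areas, with no monotonicity assumption. The rate is controlled by a constant $\chi\le3N\kappa^K$, whose worst-case exponent is linear in $K$.

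Theorem 4 concerns sensitivity and measurement errors. It does not bound the number of iterations needed with exact measurements, and we do not know whether a simple feedback rule can make that number polynomial in $K$. Extensions to unsynchronized probing and to nonlinear or multi-phase power flow are also left open.
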